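# Variational Autoencoders with Learned Variance and a Skip Connection Do Not Collapse Above the Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

At stationary points of the ELBO, posterior collapse of a Gaussian variational autoencoder (VAE) can be read off from the encoder entropies. Stationarity does not tell us how large these entropies are. Here we bound them, latent by latent, at local maxima. The decoder may be any deep network, provided that its variance is learned and a linear skip connection leads from the latents to the output. The results involve one statistic of the data, its *noise floor* $\sigma_0$, the average standard deviation of the principal components. We prove that no local maximum whose root mean squared error $\sigma$ exceeds $\sigma_0$ has an exactly collapsed latent. For a flexible encoder, our main theorem gives each latent a KL divergence of order $\log(\sigma/\sigma_0)$ or more. This holds for all but a bounded number of latents, and in high dimension for every latent if the encoder is optimal. The threshold is sharp, and linear VAEs attain the quantitative bound up to half a nat. A similar bound holds for stacked VAEs of any depth. The results give a mechanism for the observation that collapse disappears in high data dimension when the decoder variance is learned.

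## 1 INTRODUCTION

A variational autoencoder (Kingma and Welling, 2014; Rezende et al., 2014) represents data $x\in\mathbb R^D$ by latents $z\in\mathbb R^H$. For data points $x^{(1)},\dots,x^{(N)}$, it is trained by maximizing the evidence lower bound (ELBO)

$$
\mathcal F=\frac1N\sum_n\int q(z|x^{(n)})\log\frac{p(x^{(n)}|z)\,p(z)}{q(z|x^{(n)})}\,dz .
$$

Training often ends with some latents unused, which is known as *posterior collapse*. The activity of latent $h$ is measured by

$$
R_h=\frac1N\sum_n D_{\rm KL}\big(q(z_h|x^{(n)})\,\|\,p(z_h)\big).
$$

Damm et al. (2023) showed that the ELBO of a Gaussian VAE is a sum of entropies at stationary points. In particular, at such points

$$
R_h=\mathcal H[p(z_h)]-\frac1N\sum_n\mathcal H[q(z_h|x^{(n)})], \tag{1}
$$

and they call a latent *$\delta$-collapsed* if this difference is below $\delta$. With a learned decoder variance, they found collapsed latents on low-dimensional data but none on images with $D\gg H$. They left the explanation open (their Appendix D.3). Behind this lies a question raised by Lucas et al. (2019): does learning the variance protect a deep VAE from collapse?

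For plain networks it need not (Dai et al., 2020). We show that it does, down to a sharp threshold, once the decoder contains one linear path.

**Definition 1 (skip VAE).** A *skip VAE* has prior $p(z)=\mathcal N(z;0,I)$, and encoder and decoder

$$
q(z|x)=\prod_h\mathcal N\big(z_h;\nu_h(x),\tau_h^2(x)\big),\qquad p(x|z)=\mathcal N\big(x;\mu(z),\sigma^2I\big),
$$

where

$$
\mu(z)=\gamma f(z;W)+Bz+c .
$$

Here $f$ is a deep neural network (DNN). The encoder, the weights $W$, the scalar $\gamma$, the matrix $B$, the vector $c$ and the variance $\sigma^2>0$ are all learned. The gain $\gamma$ is redundant if the last layer of $f$ is linear.

We take the data to be centered, with covariance $C\ne0$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Three amplitudes $\sigma_0\le s\le b$ will appear:

$$
\sigma_0=\frac1D\sum_i\sqrt{\lambda_i},\qquad s^2=\frac1D\sum_i\lambda_i,\qquad b^2=\frac1D\max_n|x^{(n)}|^2 .
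$$

We call $\sigma_0$ the *noise floor*. If $C$ is a covariance of rank $k$ plus white noise $\varsigma^2I$, then $\varsigma\le\sigma_0\le\varsigma+s\sqrt{k/D}$.

The main result can be previewed in one line. At a local maximum with $\sigma>\sigma_0$,

$$
R_h\ \gtrsim\ \frac{\sigma^2}{b^2}\;D_{\rm KL}\big(\mathcal N(0,\sigma_0^2)\,\|\,\mathcal N(0,\sigma^2)\big). \tag{2}
$$

Theorem 2 makes this an exact inequality by explicit corrections to $\sigma_0$ and $\sigma$. The right-hand side of (2) contains no depth, width or Lipschitz constant, and it does not depend on $H$.

## 2 RELATED WORK

For linear VAEs, collapse is completely described by the spectrum of $C$ (Tipping and Bishop, 1999; Lucas et al., 2019; Wang and Ziyin, 2022). Dang et al. (2024) treat linear hierarchical models. Doutsas and Figliuzzi (2026) find stability thresholds of complete collapse for affine decoders with general likelihoods. For nonlinear decoders, Zheng et al. (2022) count active latents at global optima as $\sigma\to0$. Dai et al. (2020) construct completely collapsed local maxima with a learned variance.

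The closest works are Li et al. (2025) and Li (2026). They fix $\sigma$, allow arbitrary functions as encoder and decoder, and compute the Hessian at completely or partially collapsed states. Li (2026) shows that an exactly collapsed latent is unstable when $\sigma^2$ lies below the top of the spectrum of a residual operator, in analogy with deterministic annealing (Rose et al., 1990). That operator depends on the unknown solution. Our Theorem 1 uses the same type of perturbation, but yields a criterion in terms of the data spectrum, for finite networks.

Instability of exact collapse does not exclude a local maximum with arbitrarily small $R_h$. Theorems 2 and 3 address this by working at arbitrary local maxima. To our knowledge, they are the first lower bounds on individual KL terms at local maxima of a nonlinear VAE whose model class still contains the collapsed solutions. Earlier guarantees restrict the encoder family (Razavi et al., 2019) or force the decoder to be injective or inverse Lipschitz (Wang et al., 2021; Kinoshita et al., 2023).

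Several ingredients are known. Dieng et al. (2019) proposed skip connections against collapse, and Shamir (2018) used a linear path to analyze the landscape of residual networks. The first and third identities of Lemma 1 are from Damm et al. (2023). Lemma 2 uses the fact that the curvature of a Gaussian variational objective in the mean equals the stationary precision (Opper and Archambeau, 2009).

## 3 THE ENTROPIES AT LOCAL MAXIMA

We need very little information about the decoder network.

**Assumption 1.** The map $f(\cdot\,;W)$ is measurable and grows at most polynomially. Each of its inputs can be rescaled by a smooth change of $W$, as is the case if the first layer is linear. Encoder and decoder share no parameters.

Assumption 1 is in force throughout. We write $\mathbb E$ for the expectation over a uniformly drawn data point $x$ and $z\sim q(\cdot|x)$, and $r=x-\mu(z)$ for the residual. For a random vector $y$, put

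$$
\|y\|=(\mathbb E|y|^2)^{1/2},\qquad \|y\|_*=\operatorname{Tr}\big[(\mathbb E\,yy^{\rm T})^{1/2}\big].
$$

Thus $\|x\|=\sqrt D\,s$ and $\|x\|_*=D\sigma_0$. If a random scalar satisfies $|\theta|\le T$, then $\mathbb E\,\theta^2xx^{\rm T}\preceq T^2C$, and hence

$$
\|\theta x\|_*\le TD\sigma_0. \tag{3}
$$

**Lemma 1.** *At every stationary point,*

$$
\mathbb E|r|^2=D\sigma^2,\qquad \mathbb E[x\cdot r]=D\sigma^2, \tag{4}
$$

*and $\sigma\le s$, $\|\mu\|\le\sqrt D\,s$. If the encoder can rescale its outputs $\nu_h,\tau_h$, then also $\mathbb E z_h^2=\mathbb E[\nu_h^2+\tau_h^2]=1$, and (1) holds.*

*Proof.* Stationarity in $\sigma^2$ gives the first identity. Multiplying $(\gamma,B,c)$ by a common factor rescales $\mu$, so $\mathbb E[\mu\cdot r]=0$. This gives the second identity and $\|x\|^2=\|\mu\|^2+\|r\|^2$, which implies both inequalities.

Now multiply $\nu_h$ and $\tau_h$ by $a>0$, and divide the $h$-th input of the decoder by $a$. The reconstruction term is unchanged, while $R_h$ changes by $\frac12(a^2-1)\mathbb Ez_h^2-\log a$. Stationarity at $a=1$ gives $\mathbb Ez_h^2=1$. Hence $R_h=-\mathbb E\log\tau_h$, which is (1). ∎

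### 3.1 Exactly Collapsed Latents

Call latent $h$ *exactly collapsed* if $\nu_h=0$ and $\tau_h=1$ on all data points and $\mu$ does not depend on $z_h$. This case shows where the noise floor comes from.

**Theorem 1.** *Consider a skip VAE with encoder mean $\nu(x)=\mathrm{DNN}_\nu(x)+Ux$, where $U$ is learned and the encoder networks are arbitrary. Suppose a stationary point has an exactly collapsed latent and $\sigma>\sigma_0$. Then it is not a local maximum. Along a line segment starting there, the ELBO has positive initial curvature and increases monotonically by at least $\frac12(\sigma/\sigma_0-1)^2$.*

*Proof.* Use coordinates in an orthonormal eigenbasis $(v_i)$ of $C$. By (4), $\sum_i\mathbb E[x_ir_i]=D\sigma^2$, and the terms with $\lambda_i=0$ vanish. Since $\sum_i\sqrt{\lambda_i}=D\sigma_0$, some $i$ with $\lambda_i>0$ has

$$
\varrho:=\frac{\mathbb E[x_ir_i]}{\sigma\sqrt{\lambda_i}}\ \ge\ \frac\sigma{\sigma_0}>1 .
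$$

Change $U$ and $B$ so that $\nu_h=tx_i/\sqrt{\lambda_i}$ and $\mu$ becomes $\mu+t\sigma z_hv_i$. The KL term grows by $t^2/2$. Given $x$, the old residual is independent of $z_h$, so the mean squared error changes by $-2t^2\sigma^2\varrho+t^2\sigma^2(1+t^2)$. The ELBO therefore changes by exactly

$$
t^2(\varrho-1)-t^4/2 .
$$

This increases until $t^2=\varrho-1$, where it equals $(\varrho-1)^2/2$. ∎

### 3.2 A Lower Bound for Each Latent

To bound $R_h$ itself, we must work at points where the decoder depends on $z_h$ in an unknown way. This is possible if the encoder is flexible on the training set.

**Assumption 2.** The $2HN$ values $\nu_h(x^{(n)})$ and $\log\tau_h(x^{(n)})$ can be varied independently and smoothly through the encoder parameters.

This holds if these values are free parameters, as in Dai et al. (2020). It also holds if they are linear read-outs of a hidden layer whose $N$ activation vectors are linearly independent. No such flexibility is asked of the decoder.

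Write $z_h=\nu_h+\tau_hu_h$ with independent standard normal $u_h$. Let $\mathbb E_h$ be the conditional expectation given the *input* of the encoder for latent $h$. For now this input is $x$; in Section 3.3 it will be larger. A bounded function of the input is called *admissible*. When $h$ is fixed, we abbreviate $u_h,\nu_h,\tau_h$ to $u,\nu,\tau$.

Let $L=\log q(z|x)-\log p(x,z)$, so that $\mathcal F=-\mathbb EL$. Let $\kappa_h$ be the second derivative of $-\mathcal F$ with respect to a common shift of all values of $\log\tau_h$. For a stationary linear VAE, $\kappa_h=2$.

**Lemma 2.** *Consider a local maximum under Assumption 2, and fix $h$. Let $\alpha,\beta$ be admissible scalars and $y$ an admissible vector in $\mathbb R^D$. Let $g(z)$ be $\mu(z)$, $v$ or $z_hv$, with $v\in\mathbb R^D$. Then*

$$
\mathbb E_h[uL]=\mathbb E_h[(u^2-1)L]=0, \tag{5}
$$

$$
\big|\mathbb E[\alpha u\;g\cdot r]\big|\le\sigma\|\alpha\|\,\|g\|, \tag{6}
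$$

$$
\big|\mathbb E[u\;y\cdot r]\big|\le\sigma\|y\|_*,\qquad \big|\mathbb E[uz_h\;y\cdot r]\big|\le\sigma\|y\|_*, \tag{7}
$$

$$
\big|\mathbb E[\beta(u^2-1)\;g\cdot r]\big|\le\sigma\sqrt{\kappa_h}\,\|g\|\qquad\text{if }\beta^2\equiv1. \tag{8}
$$

*Proof.* Consider the curve

$$
\nu\mapsto\nu+t\alpha\tau,\qquad \tau\mapsto e^{t\beta}\tau,\qquad \mu\mapsto\mu+tag, \tag{9}
$$

where $a\in\mathbb R$. The decoder moves only through $(\gamma,B,c)$. Let $\rho_t$ be the ratio of the new encoder density to the old one. Then

$$
-\mathcal F(t)=\mathbb E\Big[\rho_t\Big(L+\log\rho_t-\frac{ta\,g\cdot r}{\sigma^2}+\frac{t^2a^2|g|^2}{2\sigma^2}\Big)\Big].
$$

For small $t$, the functions $\rho_t$ and $\rho_t\log\rho_t$ and their first two $t$-derivatives are bounded by a multiple of $e^{u^2/8}$. This bound and all other factors are square integrable, so we may differentiate under the expectation.

At $t=0$ we have $\rho_0=1$ and $\rho_0'=S:=\alpha u+\beta(u^2-1)$, with $\mathbb ES=0$. For $a=0$, stationarity gives $\mathbb E[SL]=0$ for all admissible $\alpha,\beta$. This is (5).

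The second derivative is

$$
-\mathcal F''(0)=Q(\alpha,\beta)-\frac{2a}{\sigma^2}\mathbb E[S\,g\cdot r]+\frac{a^2}{\sigma^2}\|g\|^2,
$$

where $Q(\alpha,\beta)$ denotes its value for $a=0$. It is nonnegative for every $a$, so

$$
|\mathbb E[S\,g\cdot r]|\le\sigma\sqrt{Q(\alpha,\beta)}\,\|g\| .
$$

If $\beta=0$, then $\rho_t=\exp(t\alpha u-t^2\alpha^2/2)$. Thus $\rho_0''=\alpha^2(u^2-1)$ and $\mathbb E[\rho_t\log\rho_t]=t^2\|\alpha\|^2/2$. By (5),

$$
Q(\alpha,0)=\mathbb E[\alpha^2(u^2-1)L]+\|\alpha\|^2=\|\alpha\|^2 ,
$$

whatever the decoder. This proves (6).

If $\alpha=0$, then $\rho_t$ depends on $t$ and $\beta$ only through $t\beta$. Hence $Q(0,\beta)$ depends only on $\beta^2$, and $Q(0,1)=\kappa_h$. This proves (8).

For (7), let $(v_i)$ be an orthonormal eigenbasis of $\mathbb E\,yy^{\rm T}$. Apply (6) with $\alpha=v_i\cdot y$ and with $g=v_i$ or $g=z_hv_i$. In both cases $\|g\|=1$, by Lemma 1. Sum over $i$ and use $\sum_i\|v_i\cdot y\|=\|y\|_*$. ∎

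Lemma 2 limits how strongly the residual can correlate with $u$ and with $uz_h$. In contrast, (4) forces the residual to correlate with the data. The identity $u^2=(uz_h-u\nu)/\tau$ connects the two statements. The cost of replacing $1$ by $u^2$ is measured by

$$
\varepsilon_h=\frac1{D\sigma}\,\mathbb E\Big|\mathbb E_h\big[(u_h^2-1)\,x\cdot r\big]\Big| . \tag{10}
$$

**Lemma 3.** *In the setting of Lemma 2, $\sum_h\varepsilon_h^2\le2s^2$. Moreover, if $\theta\in[0,1]$, $\theta/\tau$ and $\theta\nu/\tau$ are admissible, then*

$$
\sigma-\varepsilon_h\ \le\ b\,\|1-\theta\|+\sigma_0\sup\frac\theta\tau+\frac1{D\sigma}\Big|\mathbb E\Big[\frac{\theta\nu}\tau\,u\;x\cdot r\Big]\Big| . \tag{11}
$$

*Proof.* Let $d_h=\mathbb E_h[(u_h^2-1)r]$. Consider the space of random vectors $(u_h^2-1)y$, where $y$ is a square integrable function of the input for latent $h$. The orthogonal projection of $r$ onto it is $\frac12(u_h^2-1)d_h$, with squared norm $\frac12\|d_h\|^2$.

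These spaces are mutually orthogonal, because for $j<h$ the variable $u_h$ is independent of $u_j$ and both inputs taken together. Bessel's inequality gives $\sum_h\|d_h\|^2\le2D\sigma^2$. Since $D\sigma\varepsilon_h=\mathbb E|x\cdot d_h|\le\sqrt D\,s\|d_h\|$, the first claim follows.

For the second claim, multiply the identity

$$
1=(1-\theta)+\frac\theta\tau\,uz_h-\frac{\theta\nu}\tau\,u-\theta\,(u^2-1)
$$

by $x\cdot r$ and take expectations. The left side becomes $D\sigma^2$. The first term on the right is at most $\sqrt D\,b\,\|1-\theta\|\,\|r\|=D\sigma b\|1-\theta\|$. The second is at most $D\sigma\sigma_0\sup(\theta/\tau)$, by (7) and (3). The fourth is at most $D\sigma\varepsilon_h$. Dividing by $D\sigma$ gives (11). ∎

We call the encoder *optimal* if each pair $(\nu_h(x^{(n)}),\tau_h(x^{(n)}))$ maximizes the ELBO globally when everything else is fixed. This is the case if the encoder returns the best diagonal Gaussian for each data point. Let $K=\mathbb E|r|^4/(\mathbb E|r|^2)^2$ be the kurtosis of the error.

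**Theorem 2.** *Consider any local maximum of a skip VAE that satisfies Assumption 2. Put $\bar\sigma_0=\sigma_0+3s/\sqrt D$ and $\hat\sigma_h=\sigma-\varepsilon_h$. Every latent with $\hat\sigma_h>\bar\sigma_0$ satisfies*

$$
\mathcal H[p(z_h)]-\frac1N\sum_n\mathcal H[q(z_h|x^{(n)})]\ \ge\ \frac{\hat\sigma_h^2}{b^2}\Big(\log\frac{\hat\sigma_h}{\bar\sigma_0}-\frac12+\frac{\bar\sigma_0^2}{2\hat\sigma_h^2}\Big). \tag{12}
$$

*The corrections $\varepsilon_h$ obey the following bounds.*

*(a) $\sum_h\varepsilon_h^2\le2s^2$.*

*(b) For every $h$, $\ \varepsilon_h\le s\sqrt{\kappa_h/D}+4s/D$.*

*(c) If the encoder is optimal, then for every $h$, $\ \varepsilon_h\le8s\sqrt{\log(10DK)/D}$.*

*Proof.* Apart from terms that do not involve $u$, the function $L$ equals $|r|^2/(2\sigma^2)+(z_h^2-u^2)/2$. So (5) becomes

$$
\mathbb E_h[u|r|^2]=-2\sigma^2\nu\tau,\qquad \mathbb E_h[(u^2-1)|r|^2]=2\sigma^2(1-\tau^2). \tag{13}
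$$

Fix $T\ge1$ and let $\theta=\min(1,T\tau)$, so that $\theta/\tau\le T$. All functions of $x$ are admissible because the data set is finite.

In the last term of (11), write $x\cdot r=\mu\cdot r+|r|^2$. Apply (6) with $g=\mu$ to the first part and (13) to the second. Using $\|\nu\|\le1$, $\|\mu\|\le\sqrt D\,s$ and $\sigma\le s$, we obtain

$$
\Big|\mathbb E\Big[\frac{\theta\nu}\tau u\;x\cdot r\Big]\Big|\le\sigma T\sqrt D\,s+2\sigma^2\le3\sigma T\sqrt D\,s .
$$

Thus (11) gives $\hat\sigma_h\le b\|(1-T\tau)_+\|+T\bar\sigma_0$. With $w=\bar\sigma_0/\hat\sigma_h<1$, this implies

$$
\mathbb E(1-T\tau)_+^2\ \ge\ \frac{\hat\sigma_h^2}{b^2}(1-Tw)_+^2\qquad\text{for all }T\ge1. \tag{14}
$$

Let $\chi(\tau)=\frac12(\tau^2-1)-\log\tau\ge0$. Direct integration shows that

$$
(1-\tau)_+^2+\int_1^\infty(1-T\tau)_+^2\,\frac{dT}T=\begin{cases}\chi(\tau)&\text{if }\tau\le1,\\ 0&\text{if }\tau>1.\end{cases} \tag{15}
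$$

Integrate (14) against $dT/T$ and add the case $T=1$. The result is

$$
R_h\ge\mathbb E\chi(\tau)\ge\frac{\hat\sigma_h^2}{b^2}\chi(w),
$$

which is (12) by (1).

Part (a) is contained in Lemma 3. For (b), let $\beta=\pm1$ be the sign of the conditional expectation in (10). By (8), (13) and $\mathbb E\tau^2\le1$,

$$
D\sigma\varepsilon_h=\mathbb E[\beta(u^2-1)\,\mu\cdot r]+2\sigma^2\,\mathbb E[\beta(1-\tau^2)]\le\sigma\sqrt{\kappa_hD}\,s+4\sigma^2 .
$$

Since $\sigma\le s$, this is (b).

Appendix A shows that an optimal encoder has $\kappa_h\le28\log(10DK)$. Inserting this into (b) gives (c), because $\sqrt{28}+4/\sqrt{\log10}<8$. ∎

By (a), for any $\eta>0$, at most $2s^2/(\eta\sigma)^2$ latents have $\hat\sigma_h<(1-\eta)\sigma$. For fixed $\eta$, this number depends only on the fraction $\sigma^2/s^2$ of variance left unexplained. By (b) and (c), there are no such exceptions in high dimension if the curvature $\kappa_h$ is $o(D)$, or if the encoder is optimal and $\log K=o(D)$.

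The factor $1/b^2$ allows for errors that are concentrated on a few data points. The proof of Lemma 3 shows that $b$ may be replaced by $\|\mathbb E_h[x\cdot r]\|/(D\sigma)$. This equals $\sigma$ when $\mathbb E_h[x\cdot r]$ is the same for all data points.

### 3.3 Stacked VAEs

Hierarchical VAEs with top-down inference draw their latents layer by layer (Sønderby et al., 2016; Vahdat and Kautz, 2020). If each latent is standardized by the mean and standard deviation of its conditional Gaussian prior, the prior becomes $\mathcal N(0,I)$ and the encoder remains conditionally Gaussian. We work in these coordinates.

**Definition 2 (stacked skip VAE).** Order the latents from top to bottom and group them into any number of layers. Prior and decoder are as in Definition 1. The encoder draws $z_h=\nu_h+\tau_hu_h$, where $\nu_h$ and $\tau_h$ are freely variable measurable functions of $x$ and of the latents in higher layers. In place of the growth condition on $f$, we require $\nu_h$, $\tau_h$, $\log\tau_h$ and $\mu(z)$ to have finite moments of all orders.

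Of a local maximum we ask only that it be locally maximal along the curves used in Lemmas 1 and 2. Along (9), the encoders of lower layers are held fixed as functions. When $z_h$ is rescaled, their $h$-th input is scaled back, as for the decoder.

The conditional KL divergence of latent $h$ is the random variable

$$
k_h=\tfrac12(\nu_h^2+\tau_h^2-1)-\log\tau_h ,
$$

and we set $R_h=\mathbb Ek_h$.

**Theorem 3.** *At any local maximum of a stacked skip VAE, the numbers (10) satisfy $\sum_h\varepsilon_h^2\le2s^2$. With $\hat\sigma_h=\sigma-\varepsilon_h$, every latent in every layer satisfies, for all $t\ge0$,*

$$
\mathbb P(k_h>t)\ \ge\ \frac1{b^2}\Big(\hat\sigma_h-\sigma_0\big(e^t+2\sqrt{e^{2t}-1}\big)\Big)_+^2 . \tag{16}
$$

*In particular, if $\hat\sigma_h>\sigma_0$, then $R_h>0$ and*

$$
R_h\ \ge\ \frac{\hat\sigma_h^2}{b^2}\Big(\log\frac{\hat\sigma_h}{\sigma_0}-3\Big).
$$

*Proof.* The input for latent $h$ now consists of $x$ and the latents of higher layers. It is a function of $(x,u_1,\dots,u_{h-1})$, and $u_h$ is independent of these variables. Along (9), only the $h$-th factor of $q(z|x)$ changes, so $\rho_t$ has the same form as before. The proofs of Lemmas 1–3 use no other structure of the encoder, so these lemmas apply. The identities (13) are no longer available, and we bound the last term of (11) differently.

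Applying $\log y\le y-1$ to $y=\nu^2+\tau^2$ and to $y=(1+\tau^2)/2$ gives

$$
k_h\ge\tfrac12\log\Big(1+\frac{\nu^2}{\tau^2}\Big),\qquad k_h\ge\log\frac{\tau+\tau^{-1}}2 .
$$

Let $\theta$ be the indicator of $\{k_h\le t\}$. Then

$$
\frac{\theta|\nu|}\tau\le\sqrt{e^{2t}-1},\qquad \frac\theta\tau\le e^t+\sqrt{e^{2t}-1}.
$$

By (7) and (3), the last term of (11) is at most $\sigma_0\sqrt{e^{2t}-1}$. Since $\|1-\theta\|^2=\mathbb P(k_h>t)$, this proves (16).

If $\hat\sigma_h>\sigma_0$, the case $t=0$ shows that $R_h>0$. Put $w=3\sigma_0/\hat\sigma_h$. For $w\ge1$ the last claim is trivial. For $w<1$, use $e^t+2\sqrt{e^{2t}-1}\le3e^t$ and integrate (16):

$$
R_h\ge\frac{\hat\sigma_h^2}{b^2}\int_0^\infty(1-we^t)_+^2\,dt\ge\frac{\hat\sigma_h^2}{b^2}\Big(\log\frac1w-\frac32\Big).
$$

Finally, $\log3+\frac32<3$. ∎

The bound on $\sum_h\varepsilon_h^2$ is shared by all layers, so the bound on the number of exceptional latents does not grow with depth. Inequality (16) also controls the per-sample notion of collapse used by Lucas et al. (2019).

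## 4 SHARPNESS AND ENTROPY-BASED ANALYSIS

**Linear VAEs.** For linear $f$, probabilistic PCA with orthogonal columns and its exact posterior is a global maximum of the ELBO (Tipping and Bishop, 1999; Lucas et al., 2019). There $\sigma^2$ is the mean of $\lambda_{H+1},\dots,\lambda_D$, assumed positive, and $\tau_h^2=\sigma^2/\lambda_h$. Two spectra show that our bounds are sharp.

First let $\lambda_1>\lambda_2=\dots=\lambda_D=1$ and $2\le H<D$. Then $\sigma=1$, and all latents but one are exactly collapsed. Since $\sigma_0=1+(\sqrt{\lambda_1}-1)/D$ tends to $1$ as $D\to\infty$, the threshold in Theorem 1 cannot be lowered by any constant factor.

Next let the data be the $2k$ points $\pm\sqrt D\,e_i$, $i\le k$, where the $e_i$ are coordinate vectors. Take $D=k^2$, fix $H$, and let $k\to\infty$. Then $s=b=1$, $\sigma_0=D^{-1/4}$, $\sigma=1-O(1/k)$ and $\kappa_h=2$. The true value is

$$
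R_h=\tfrac12\log\frac{D-H}{k-H}=\tfrac14\log D+o(1),
$$

while the right-hand side of (12) is $\frac14\log D-\frac12+o(1)$.

Both features of the model are needed. With a fixed variance $\sigma^2>\lambda_1$, even a linear VAE collapses completely (Lucas et al., 2019). Without the skip connection, complete collapse can be a local maximum although the variance is learned (Dai et al., 2020, Proposition 1).

**Collapse as a Certificate.** Read in reverse, Theorem 2 says that unused latents certify accurate reconstruction.

**Corollary 1.** *If a local maximum as in Theorem 2 has $m\ge1$ latents that are $\delta$-collapsed, then*

$$
\sigma\le\bar\sigma_0+b\sqrt\delta+s\sqrt{2/m}.
$$

*For an optimal encoder, the last term may be replaced by $8s\sqrt{\log(10DK)/D}$.*

*Proof.* By (15), $\chi(w)\ge(1-w)^2$ for $w\le1$. So (12) gives $\sigma\le\bar\sigma_0+b\sqrt{R_h}+\varepsilon_h$ for every $h$. By (a), one of the $m$ latents has $\varepsilon_h\le s\sqrt{2/m}$. For an optimal encoder, use (c) instead. ∎

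**Data Dimension Versus Latent Dimension.** For a multilayer perceptron, the condition $\sigma>\sigma_0$ can be checked before training.

**Corollary 2.** *Let $f$ end with a linear layer that reads from $M$ hidden units, and suppose that*

$$
\sum_{i>M+H}\lambda_i\ >\ \frac1D\Big(\sum_i\sqrt{\lambda_i}\Big)^2. \tag{17}
$$

*Then no local maximum of a VAE as in Theorem 1 has an exactly collapsed latent.*

*Proof.* The values of $\mu$ lie in an affine subspace of dimension at most $M+H$. By the optimality of PCA, $D\sigma^2=\mathbb E|r|^2\ge\sum_{i>M+H}\lambda_i$. Hence (17) implies $\sigma>\sigma_0$. ∎

For a power law $\lambda_i\propto i^{-a}$ with $1<a<2$, comparison with integrals shows that (17) holds as soon as $D/(M+H+1)$ exceeds a constant depending only on $a$.

Alternatively, embed a fixed data set of rank larger than $M+H$ isometrically in $\mathbb R^D$, and let $D$ grow. The ratio $s/b$ stays fixed, $\sigma/s$ stays bounded below, and $\bar\sigma_0/s=O(D^{-1/2})$. At local maxima with an optimal encoder and $\log K=o(D)$, Theorem 2 then gives $R_h=\Omega(\log D)$ for every latent.

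**Limits of Training.** The proofs of Theorems 1 and 2 use local maximality only through $\mathcal F'(0)=0$ and $\mathcal F''(0)\le0$ along smooth curves. If $\mathcal F$ is twice continuously differentiable, a stationary point violating their conclusions therefore has a positive Hessian eigenvalue. If moreover the gradient flow exists for all positive times, the initial points that converge to such stationary points form a null set (Bah et al., 2022). Under these conditions, for almost every initialization, a convergent gradient flow ends at a point that obeys our bounds.

## 5 DISCUSSION

First-order conditions turn the ELBO into a sum of entropies. Second-order conditions, as shown here, relate these entropies to each other. While the decoder entropy lies well above that of white noise at level $\sigma_0$, the encoder entropies must lie well below the prior entropy. Local maxima of a skip VAE can still reconstruct poorly, but they cannot do so while leaving many latents unused.

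Some limits should be stated. The CelebA model of Damm et al. (2023) was not built with our skip connection, so we prove the effect they observed for a slightly enlarged model class. The quantitative bounds require a flexible encoder and concern the training data. They bound the KL divergence of a latent, which can exceed its mutual information with the data. We do not know whether the exceptional latents permitted by Theorem 2(a) actually occur for non-optimal encoders. Decoders with latent-dependent variances, and autoregressive decoders, are not covered.

## A CURVATURE BOUND FOR THEOREM 2(c)

We show that $\kappa_h\le28\log(10DK)$ for an optimal encoder. Optimality makes a smoothed version of the loss nonnegative, and this controls its fourth Hermite coefficient.

Fix $h$ and a data point $x$. Let $\xi,\xi'$ be independent standard normal variables, and write $\langle\cdot\rangle$ for the average over them. Define

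$$
\Lambda(y)=\mathbb E\Big[\frac{|r|^2}{2\sigma^2}+\frac{z_h^2}2\ \Big|\ x,\ u_h=y\Big].
$$

If the law of $u_h$ is changed to $\mathcal N(a,e^{2t})$, the negative ELBO of this data point is, up to a constant,

$$
J(a,t)=\langle\Lambda(a+e^t\xi)\rangle-t .
$$

By optimality, $J$ has a global minimum at $(0,0)$. Let $P_2(y)=y^2-1$ and $P_4(y)=y^4-6y^2+3$ be the Hermite polynomials. Differentiating the Gaussian density once and twice in $t$ gives

$$
\langle P_2(\xi)\Lambda(\xi)\rangle=1,\qquad \kappa(x):=\partial_t^2J(0,0)=2+\langle P_4(\xi)\Lambda(\xi)\rangle ,
$$

and $\kappa_h$ is the average of $\kappa(x)$ over the data.

Now put

$$
\psi(y)=J\Big(\frac y{\sqrt2},-\frac{\log2}2\Big)-J(0,0)=\Big\langle\Lambda\Big(\frac{y+\xi'}{\sqrt2}\Big)\Big\rangle-\langle\Lambda(\xi')\rangle+\frac{\log2}2 .
$$

Then $\psi\ge0$. Below, $\psi$ and $\Lambda$ are evaluated at $\xi$. By Mehler's formula, the smoothing in the definition of $\psi$ multiplies the $j$-th Hermite coefficient of $\Lambda$ by $2^{-j/2}$. Hence $\operatorname{Var}\psi\le\operatorname{Var}\Lambda$, and

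$$
\langle\psi\rangle=\tfrac12\log2,\qquad m_2:=\langle\xi^2\psi\rangle=\tfrac12+\tfrac12\log2,
$$

$$
\kappa(x)=2+4\big(\langle\xi^4\psi\rangle-6m_2+3\langle\psi\rangle\big)\le4\langle\xi^4\psi\rangle .
$$

Since $\psi\ge0$, the function $\xi^2\psi/m_2$ is a probability density with respect to the Gaussian measure. Apply Jensen's inequality for this density, and then the Cauchy–Schwarz inequality with $\langle\xi^4e^{\xi^2/4}\rangle=12\sqrt2$:

$$
0\le\langle\xi^4\psi\rangle\le8m_2\log\frac{\langle\xi^2e^{\xi^2/8}\psi\rangle}{m_2}\le8m_2\log\big(5\langle\psi^2\rangle^{1/2}\big).
$$

As $32m_2<28$, we obtain $\kappa(x)\le28\log\big(5\langle\psi^2\rangle^{1/2}\big)$.

Given $x$, the standard deviation of $z_h^2/2$ is $(\nu^2\tau^2+\tau^4/2)^{1/2}\le\nu^2+\tau^2$. Therefore

$$
\langle\psi^2\rangle^{1/2}\le\langle\psi\rangle+(\operatorname{Var}\Lambda)^{1/2}\le\frac{\log2}2+\frac{(\mathbb E_h|r|^4)^{1/2}}{2\sigma^2}+\nu^2+\tau^2 .
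$$

By Lemma 1, the average of the right-hand side over the data is at most $\frac12\log2+\frac12D\sqrt K+1\le2DK$. Concavity of the logarithm now gives $\kappa_h\le28\log(10DK)$. ∎
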